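# Ergodic Rate and Delivery Latency in Stationary Fog Radio Access Networks Obey an Inverse-Square Tradeoff at Almost Every Congested Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tradeoff between ergodic rate and delivery latency in fog radio access networks (F-RANs) is usually evaluated for particular association policies, with the network replaced by an average queue. This paper studies the best tradeoff over all policies, with a queue at every base station (BS). The BSs form a stationary point process with finite mean rate. Requests are Poisson and may be refused, fading is Rayleigh, all BSs always interfere, fronthaul and backhaul latencies are constant, and delivery requires a positive signal to interference plus noise ratio (SINR) threshold.

Let $R_\infty(\xi)$ be the best rate at load $\xi$ without a latency bound, and let $S$ be the longest transmission time. At almost every load, a hard deadline $\beta$ is shown to cost at most $(\frac{\pi^2}{2}S^2\xi^2|R_\infty''(\xi)|+o(1))/\beta^2$. At every load above a congestion threshold, any policy with mean latency $\beta$ loses $\Omega(1/\beta^2)$, even if it knows the future. This threshold is zero in interference-limited Poisson networks. There, at almost every load, the latency needed to come within $\epsilon$ of $R_\infty$ is $\Theta(\epsilon^{-1/2})$, while static association needs $\Omega(1/\epsilon)$. The main tool is a comparison theorem: a network of any size does at least as well as one controlled $M/M/1/K$ queue with the same rate–load curve.

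## I. Introduction

An F-RAN delivers contents through remote radio heads (RRHs), which fetch them over fronthaul links, and through fog access points (F-APs), which cache some of them. Caching shortens the fetch. It does not remove the wait for the radio link, and this wait depends on how all other users are associated.

Rate and latency therefore conflict. A BS with a short queue must sometimes refuse a user with a good channel, and must later idle or serve a user with a poor one. A longer queue avoids both losses but delays every user. The basic design question is how much ergodic rate a given latency requirement must cost.

The question is hard in the random networks of stochastic geometry. There are infinitely many unequal queues, users at cell edges couple them, and in an interference-limited Poisson deployment some are overloaded however light the traffic is.

### A. Related Work

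Yin, Peng, Yan and Hu [1] posed this tradeoff for a two-tier Poisson F-RAN. They compared association by maximal reference signal receiving power (RSRP) with a minimal delay policy, using a queueing formula evaluated at the mean rate. Błaszczyszyn, Jovanovic and Karray [2] had observed that strongest-BS association leaves a positive fraction of Poisson cells unstable at any load. Association based on long-run loads is optimized in [3] and combined with stochastic geometry and caching in [4]. None of these works bounds the tradeoff over queue-dependent policies.

Berry and Gallager [5] found the square-root law between power and delay on one fading link. Neely [6] extended it to a fixed number of users, attaining it up to a logarithmic factor under smoothness assumptions. Related laws hold for pricing one queue [7] and finite two-sided matching systems [8], where the dependence on size is obtained under complete resource pooling. Finite-horizon allocation without nondegeneracy is treated in [9], under a condition on the mass of marginal requests. These results do not cover infinite networks of unequal cells.

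The closest method is that of Alaei, Hajiaghayi and Liaghat [10] and of Wang, Truong and Bank [11]. They split an online matching problem into single-resource problems along one solution of a linear program, and [11] uses the resulting marginal values as prices. A split of this kind does not credit the shifting of marginal users between BSs. The split below uses the solutions at all capacities together and preserves the whole rate–load curve.

Several ingredients are classical. The split combines monotone comparative statics [12] with a continuous form of Edmonds' greedy bound [13], and its pieces are Aumann–Shapley shares [14]. Appendix A adapts the Bellman equation of drift rate control [15]. The converse follows the fluctuation idea of [5].

### B. Contributions

The main results, under the model of Section II, are as follows.

- A price-based association policy is constructed, in which each BS posts a price that depends only on its own workload. For any finite system with Poisson requests and bounded transmission times, it is at least as good as a single controlled queue with the same fluid value function (Theorem 1). No smoothness or pooling condition is needed, and the number of BSs does not appear.
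- In every stationary F-RAN, the rate lost to a latency bound $\beta$ is $\Theta(\beta^{-2})$ at almost every load above the congestion threshold, and exponentially small below it (Theorems 2 and 3, Corollary 1). The upper bound holds for hard deadlines. The lower bound holds for mean latency and for policies that know the future.
- The interference-limited Poisson F-RAN is congested at every load (Theorem 4). In it, static policies lose $\Omega(1/\beta)$. The two policies of [1], run with a deadline and no other admission control, lose a constant (Theorem 5).

Section II gives the model. Section III develops the policy, Section IV derives the tradeoff, and Section V compares policies. Section VI concludes.

## II. System Model

### A. Network Model

The BSs form a stationary marked point process $\Phi$ on $\mathbb R^2$ with intensity $0<\lambda<\infty$. The mark of a BS $x$ gives its type (RRH or F-AP), its power $P_x\in\{P_R,P_F\}$ and its cache contents.

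Requests form an independent Poisson process in space and time. Its intensity $\xi>0$ is called the *load*. Each request asks for a content of length $L$. It carries independent unit exponential gains $h_x$, $x\in\Phi$, which stay fixed during its delivery.

The *Poisson F-RAN* is the interference-limited model of [1]: the two tiers are independent homogeneous Poisson processes, and there is no noise.

### B. Cache Model

Contents are requested independently according to any popularity law. The fetch latency is $0$ at an F-AP holding the content, $D_{back}$ at any other F-AP, and $D_{front}$ at an RRH. These are constants, bounded by $d$. The *delivery latency* of a request is its fetch latency plus the time from its arrival to the end of its transmission.

### C. Signal to Interference plus Noise Ratio

For a request at $y$, let $A_x=P_xh_x|x-y|^{-\alpha}$ with $\alpha>2$, and
$$\gamma_x=\frac{\zeta_xA_x}{\sum_{z\ne x}\upsilon_{xz}A_z+\sigma^2}.$$
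As in [1], $\zeta_x=\zeta\in(0,1]$ at an RRH, $\upsilon_{xz}=\upsilon\in(0,1]$ between two RRHs, and these coefficients equal $1$ otherwise.

Fix a threshold $\delta>0$. BS $x$ is *eligible* if $\gamma_x\ge\delta$. Its rate and transmission time are then
$$r_x=\log_2(1+\gamma_x),\qquad s_x=L/r_x\le S:=L/\log_2(1+\delta).$$

Two facts will be used. First, $\gamma_x\ge\delta/2$ implies $A_x\ge\sum_zA_z/N$ with $N=1+2/(\upsilon\delta)$, so at most $N$ BSs have $\gamma_x\ge\delta/2$. Second, $\gamma_x\gamma_z\le\upsilon^{-2}$ for $x\neq z$, so $x$ is the only eligible BS whenever
$$\gamma_x>\Gamma_0:=\max\{\delta,1/(\upsilon^2\delta)\}.$$

Delivery by $x$ earns $w_x=w(r_x)$, where $w$ is positive and nondecreasing. Put $w_x=0$ if $x$ is not eligible. The choice $w(r)=r$ measures ergodic rate, and $w=1$ measures successful delivery probability. It is assumed that $m=\mathbb E\max_xw_x<\infty$ for a request at the origin. Both choices satisfy this in the Poisson F-RAN, where $\mathbb P(\max_x\gamma_x>t)=O(t^{-2/\alpha})$.

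### D. Access Model

The network starts empty. A policy knows $\Phi$ and may be randomized. It either refuses a request or has one eligible BS transmit it after its arrival. A BS transmits one request at a time.

Let $Q_n=[0,n)^2$, and consider the requests that arrive in $[0,T]$ and are delivered by BSs in $Q_n$. Let $G(n,T)$ be their expected total reward. The *rate* of the policy is
$$\limsup_{n\to\infty}\limsup_{T\to\infty}\frac{G(n,T)}{n^2T}.$$
For $w(r)=r$, this is $\xi$ times the average ergodic rate, with refused requests counted as zero. The *mean latency* is the same double limit of their expected total latency divided by their expected number.

Three optimal rates are defined:

- $R_\infty(\xi)$ is the supremum over policies with finite mean latency.
- $\overline R_\beta(\xi)$ is the supremum over policies with mean latency at most $\beta$. They may preempt, postpone decisions and know all future requests.
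- $R_\beta(\xi)$ is the supremum over *online* policies that deliver every accepted request within $\beta$. An online policy decides irrevocably on arrival, without knowledge of the future.

Clearly $R_\beta\le\overline R_\beta\le R_\infty$.

## III. Price-Based Association Policy

This section treats a general *finite system*. There is a finite set $X$ of BSs, and requests arrive as a Poisson process with a finite intensity measure $\mu$ on types. A type specifies the eligible BSs and, for each of them, a reward $w_x$ and a time $s_x\in(0,S]$. Their joint law is arbitrary, provided the largest reward is integrable. Time is measured in units of $S$, so that $S=1$.

### A. Decomposition of the Fluid Problem

For prices $p\in[0,\infty)^X$, write $|p|=\sum_xp_x$ and define
$$J(p)=\int\max\Big\{0,\max_{x\text{ eligible}}(w_x-p_xs_x)\Big\}d\mu,\qquad V(c)=\inf_{p\ge0}\{J(p)+c|p|\}.\tag{1}$$
The *fluid value* $V(c)$ is the dual form of the best reward per unit time when each BS may receive work at average rate $c$. An infinite price removes a BS from the maximum.

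**Lemma 1.** *There are concave nondecreasing functions $V_x$ with $V_x(0)=0$ and $\sum_xV_x=V$ such that*
$$J(q)\ge\sum_xJ_x(q_x)\quad\text{for all }q\in[0,\infty]^X,\tag{2}$$
*where $J_x(t)=\sup_{c\ge0}\{V_x(c)-ct\}$. Each $J_x$ is finite, continuous and nonincreasing, with $J_x(\infty)=0$.*

*Proof.* Let $j$ be the integrand in (1). With $\vee$ and $\wedge$ taken coordinatewise,
$$j(p\wedge p')=\max\{j(p),j(p')\},\qquad j(p\vee p')\le\min\{j(p),j(p')\}.$$
Hence $\Psi_c(p)=J(p)+c|p|$ is submodular:
$$\Psi_c(p\vee p')+\Psi_c(p\wedge p')\le\Psi_c(p)+\Psi_c(p').\tag{3}$$

For $c>0$, choose a minimizer $p(c)$ of $\Psi_c$. If $c<c'$, $p=p(c)$ and $p'=p(c')$, then (3) gives
$$\Psi_c(p\vee p')+\Psi_{c'}(p\wedge p')\le\Psi_c(p)+\Psi_{c'}(p')-(c'-c)|(p'-p)^+|.$$
Minimality forces $p'\le p$. So each $p_x(c)$ is nonincreasing in $c$.

The function $V$ is concave and has supergradient $|p(c)|$ at $c$. Also $V(0+)=V(0)=0$, because $J(t\mathbf 1)\to0$ as $t\to\infty$. Therefore the functions
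$$V_x(c)=\int_0^cp_x(c')\,dc'$$
sum to $V$. By monotonicity, $J_x(t)=\int_0^\infty(p_x(c)-t)^+dc$. Since $\int_0^\infty p_x\le J(0)$, the stated properties of $J_x$ follow.

It suffices to prove (2) for finite $q$. Put
$$U(c)=\min_{p\ge q}\{J(p)+c|p-q|\}.$$
This function is concave, and $0\le U\le J(q)$. Let $p$ attain the minimum. As $\Psi_c(p\wedge p(c))\ge\Psi_c(p(c))$, inequality (3) shows that $p\vee p(c)$ attains it too. Wherever $U$ is differentiable, it follows that
$$U'(c)=|(p\vee p(c))-q|\ge\sum_x(p_x(c)-q_x)^+.$$
Integration over $c>0$ gives (2). ∎

Note that nothing is lost in the split, since $\sum_xV_x(c)=V(c)$ for every $c$. Yet (2) holds for all price vectors, so each BS can move its price without coordinating with the others.

### B. Association Rule

Fix a budget $B\ge1$, and let $W_x$ be the unfinished work at BS $x$. Given a nondecreasing function $f_x$ on $[0,B]$ with $f_x(0)=0$, the BS posts the price
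$$\kappa_x(W)=\int_W^{W+1}f_x(t)\,dt\quad\text{if }W\le B-1,\qquad\kappa_x(W)=\infty\quad\text{otherwise}.$$
A request joins the eligible BS that maximizes $w_x-\kappa_x(W_x)s_x$, and is refused if this maximum is not positive. Each BS serves in order of arrival. Every accepted request thus finishes within $B$.

**Lemma 2.** *Suppose that constants $g_x$ satisfy*
$$J_x(\kappa_x(W))+f_x(W)\ge g_x\quad\text{for all }W\in[0,B].\tag{4}$$
*Then the requests arriving in $[0,T]$ earn at least $T\sum_xg_x$ in expectation.*

*Proof.* Split each reward into the payment $\kappa_xs_x$ and the remaining surplus. Since arrivals are Poisson, the expected total surplus is $\mathbb E\int_0^TJ(\kappa(t))\,dt$, where $\kappa(t)$ is the vector of posted prices.

The function $F_x(W)=\int_0^Wf_x$ is convex, so accepting work $s\le1$ raises $F_x(W_x)$ by at most the payment $\kappa_xs$. Between arrivals, $F_x(W_x)$ falls at rate $f_x(W_x)$. It starts at zero and is never negative. The payments to $x$ therefore total at least $\int_0^Tf_x(W_x(t))\,dt$. Adding surplus and payments and applying (2) and (4) proves the claim. ∎

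### C. Comparison with a Single Queue

Second derivatives are understood as coefficients of second-order Taylor expansions. A concave function has such an expansion almost everywhere.

**Theorem 1.** *(a) In every finite system and for every integer $K\ge1$, a price-based policy with budget $K$ earns, per unit time, at least*
$$\sum_{k=0}^{K-1}\theta_kV(\theta_{k+1}/\theta_k)\tag{5}$$
*for every positive probability vector $(\theta_0,\dots,\theta_K)$.*

*(b) For large $B$ there are random variables $Z_B$ with*
$$\mathbb EZ_B=0,\qquad|Z_B|\le2\pi(B-1)^{-1/3},\qquad\mathbb EZ_B^2\le(\pi^2+o(1))/B^2,$$
*such that, in every finite system, a price-based policy with budget $B$ earns at least*
$$\frac{\mathbb EV(1+Z_B)}{1+2(B-1)^{-7/3}}.\tag{6}$$
*In particular, if $V''(1)$ exists, the loss from $V(1)$ is at most $(\frac{\pi^2}2|V''(1)|+o(1))/B^2$.*

*(c) There is a finite system in which no online policy with deadline $B$ improves the constant $\pi^2/2$.*

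*Proof.* (a) Fix $x$. For $g\in[0,J_x(0)]$, define $q_K=g$ and $q_k=g-J_x(q_{k+1}^+)$ for $k<K$. The recursion is order preserving and $q_{K-1}\le q_K$, so $q_0\le\dots\le q_K$. The number $q_0$ is continuous in $g$, nonpositive at $g=0$ and nonnegative at $g=J_x(0)$. Let $g_x$ be the least $g$ with $q_0=0$.

Set $f_x(W)=q_{\lceil W\rceil}$. If $k=\lceil W\rceil<K$, then $\kappa_x(W)\le q_{k+1}$, which gives (4). If $k=K$, then $f_x(W)=g_x$, and (4) again holds. Averaging the recursion with weights $\theta_k$ and using $q_0=0$,
$$g_x=\sum_{k<K}\big[\theta_kJ_x(q_{k+1})+\theta_{k+1}q_{k+1}\big]\ge\sum_{k<K}\theta_kV_x(\theta_{k+1}/\theta_k).$$
Sum over $x$ and apply Lemma 2. For (b) and (c), see Appendix A. ∎

Note that (5) is the reward of one $M/M/1/K$ queue that, in state $k$, admits work at rate $c_k=\theta_{k+1}/\theta_k$ and earns $V(c_k)$. Replacing the network by a single queue thus gives a rigorous bound, provided that the queue is given the network's fluid value function.

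## IV. Tradeoff between Rate and Latency

### A. Rate without a Latency Bound

Let $V_n$ be the fluid value (1) of the BSs in $Q_n$, with all requests for which one of them is eligible. Let $V_n^\circ$ be the value when only requests located in $Q_n$ are kept. In both cases interference comes from all of $\Phi$.

**Lemma 3.** *The function $R_\infty$ is concave and nondecreasing. For every $c>0$,*
$$\lim_n\frac{\mathbb EV_n(c)}{n^2}=\lim_n\frac{\mathbb EV_n^\circ(c)}{n^2}=v(c):=cR_\infty(\xi/c).$$

*Proof.* See Appendix B. ∎

Define the *congestion threshold*
$$\xi_c=\sup\{\xi\ge0:R_\infty\text{ is linear on }[0,\xi]\}.$$
Above it, the best reward per request is lower than in light traffic.

### B. Achievable Rate

**Theorem 2.** *In every stationary F-RAN, if $K=\lfloor(\beta-d)/S\rfloor\ge1$, then for every load and every positive probability vector $(\theta_0,\dots,\theta_K)$,*
$$R_\beta(\xi)\ge\sum_{k=0}^{K-1}\theta_{k+1}R_\infty(\xi\theta_k/\theta_{k+1}).\tag{7}$$
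*Wherever $R_\infty''(\xi)$ exists, and hence at almost every load,*
$$\limsup_{\beta\to\infty}\beta^2\big(R_\infty(\xi)-R_\beta(\xi)\big)\le\frac{\pi^2}2S^2\xi^2|R_\infty''(\xi)|.\tag{8}$$

*Proof.* Tile the plane with translates of $Q_n$. In each tile, apply Theorem 1 to the BSs and requests of that tile, with budget $K$ or $B=(\beta-d)/S$. Every delivery latency is at most $\beta$.

The bounds (5) and (6) are linear in $V$, with weights that do not depend on $\Phi$ or $n$. Take expectations, divide by $n^2$, and let $n\to\infty$. By Lemma 3 and bounded convergence, both are lower bounds on $R_\beta(\xi)$ with $v$ in place of $V$. The first is (7). The second gives (8), since $v''(1)=\xi^2R_\infty''(\xi)$. ∎

**Corollary 1.** *At every load, $R_\beta\ge\frac K{K+1}R_\infty$. If $\xi<\xi'<\xi_c$, then $R_\beta(\xi)\ge(1-(\xi/\xi')^K)R_\infty(\xi)$. Moreover, with infinite values allowed,*
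$$\int_0^\infty R_\beta(\xi)\,\xi^{-3/2}d\xi\ \ge\ \cos\Big(\frac\pi{K+2}\Big)\int_0^\infty R_\infty(\xi)\,\xi^{-3/2}d\xi.\tag{9}$$

*Proof.* For the first claim, take $\theta$ uniform in (7). For the second, take $\theta_k\propto(\xi/\xi')^k$, so that the right side of (7) is $(1-\theta_K)R_\infty(\xi)$.

For (9), $R_\beta$ is nondecreasing by thinning, hence measurable. Integrating (7) and changing variables gives the factor $\sum_{k<K}\sqrt{\theta_k\theta_{k+1}}$. It equals the stated cosine when $\sqrt{\theta_k}\propto\sin\frac{\pi(k+1)}{K+2}$. ∎

For example, $K=21$ retains more than $99\%$ of the rate in the averaged sense of (9), whatever the deployment, powers and caches.

### C. Converse

**Theorem 3.** *In every stationary F-RAN and at every load $\xi>\xi_c$, there is $a_1>0$ such that, for all large $\beta$,*
$$R_\infty(\xi)-\overline R_\beta(\xi)\ge a_1/\beta^2.$$
*Consequently, at almost every $\xi>\xi_c$, both $R_\infty-R_\beta$ and $R_\infty-\overline R_\beta$ are $\Theta(\beta^{-2})$.*

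*Proof.* See Appendix C. The consequence follows from (8). ∎

Note that knowledge of the future, preemption, and the relaxation of a deadline to a mean can then improve only the constant.

### D. The Poisson F-RAN

**Theorem 4.** *In the Poisson F-RAN, $\xi_c=0$. Hence, at almost every load, the least latency at which the rate is within $\epsilon$ of $R_\infty(\xi)$ is $\Theta(\epsilon^{-1/2})$ as $\epsilon\to0$. This holds both for hard deadlines and for mean latency.*

*Proof.* Appendix D shows that $\xi_c=0$. The rest is Theorem 3. ∎

Note that $R_\infty$, and hence the bound (8), does not depend on the caches. In this model caching saves at most $d$, whereas the latency needed to approach the best rate grows without bound.

## V. Comparison of Association Policies

A policy is *static* if it assigns or refuses each request by a time-invariant, independently randomized rule that uses only $\Phi$ and that request's location, content and gains. Every assigned request is delivered. Rules based on long-run mean delays or loads, as in [1] and [3], are of this kind.

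A policy is *greedy* if it has three properties:

- Each BS serves in order of arrival, without needless idling.
- Every accepted request meets the deadline $\beta$.
- A request is accepted whenever its maximal-RSRP BS is the only eligible one and can meet the deadline.

The maximal RSRP and minimal delay policies are both greedy when they use actual waiting times and refuse only requests that fail the SINR threshold or the deadline.

**Theorem 5.** *In the Poisson F-RAN, at every load, there are $a_2,a_3>0$ such that the following holds for all large $\beta$. Every static policy with mean latency at most $\beta$ has rate at most $R_\infty-a_2/\beta$. Every greedy policy has rate at most $R_\infty-a_3$.*

*Proof.* See Appendix D. ∎

Table I collects the results. A greedy BS keeps accepting users whose rate is too low for the time they occupy, and a longer deadline does not stop this.

**Table I. Rate loss in the Poisson F-RAN for large $\beta$**

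| Policies | Loss from $R_\infty$ | Loads |
|---|---|---|
| Greedy | $\Omega(1)$ | all |
| Static | $\Omega(1/\beta)$ | all |
| Arbitrary | $\Omega(1/\beta^2)$ | all |
| Price-based | $O(1/\beta^2)$ | almost all |

## VI. Conclusion

A network of BSs coupled by user association does at least as well as one controlled queue with the same fluid value function. Together with a converse for Rayleigh fading, this determines the order of the optimal rate–latency tradeoff at almost every congested load of any stationary F-RAN. It covers almost every load of the interference-limited Poisson F-RAN.

Two questions remain open. The exceptional set of loads has not been shown to be empty for Poisson networks, and on it the loss is only placed between $\Omega(\beta^{-2})$ and $O(\beta^{-1})$. Also, $\pi^2/2$ is optimal over general finite systems, but the exact constant for a given F-RAN is not determined.

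## Appendix A: Proof of Theorem 1(b) and (c)

**Part (b).** Let $\ell=B-1$, $\varepsilon=2\pi\ell^{-1/3}$ and $a=2e^{-2\varepsilon}$. Take $B$ so large that $\varepsilon\le1/3$, which gives $1\le a\le2$. On $[0,\ell]$ define
$$\psi(W)=\sin(\pi W/\ell)+\ell^{-2/3},\qquad\rho=\frac{\psi^2}{\int_0^\ell\psi^2},\qquad u=\frac{\rho'}{a\rho}=\frac{2\psi'}{a\psi}.$$
Since $\int\psi^2\ge\ell/2$ and $\rho(0)=\rho(\ell)$,
$$|u|\le\varepsilon,\qquad\int\rho u=0,\qquad\int\rho u^2\le e^{4\varepsilon}\frac{\pi^2}{\ell^2},\qquad\rho(\ell)\le2\ell^{-7/3}.$$
Let $Z_B$ be the value of $u$ at a point drawn with density $\rho$.

Fix $x$, and put $H(q)=\max_{|z|\le\varepsilon}\{V_x(1+z)-zq\}$. This function is nonnegative and $\varepsilon$-Lipschitz, and $H(q)\le J_x(q)+q$ for $q\ge0$. For $g\in[0,H(0)]$, solve
$$f'=a\,(H(f)-g),\qquad f(0)=0.$$
Then $f'(0)\ge0$ and $|f''|\le2\varepsilon|f'|$ almost everywhere. So $f$ is nondecreasing, and $f'$ changes by a factor of at most $e^{2\varepsilon}$ on a unit interval.

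The quantity $f(\ell)-g$ is continuous in $g$. It is nonnegative at $g=0$ and nonpositive at $g=H(0)$, where $f\equiv0$. Let $g_x$ be its least zero, and let $f_x=f$ be the corresponding solution.

For $W>\ell$, condition (4) holds because $f(W)\ge g_x$. For $W\le\ell$, the price $\kappa=\kappa_x(W)$ equals $f(W^*)$ for some $W^*\in[W,W+1]$. Hence
$$\kappa-f(W)=\int_0^1(1-t)f'(W+t)\,dt\le\tfrac12e^{2\varepsilon}f'(W^*)=H(\kappa)-g_x\le J_x(\kappa)+\kappa-g_x,$$
which is (4).

Finally, $g_x=H(f)-f'/a\ge V_x(1+u)-uf-f'/a$ on $[0,\ell]$. Multiply by $\rho$ and integrate, using $\rho uf+\rho f'/a=(\rho f)'/a$. This gives
$$g_x\ge\mathbb EV_x(1+Z_B)-\rho(\ell)g_x/a.$$
Summing over $x$ and applying Lemma 2 proves (6).

**Part (c).** Take one BS with unit transmission times, arrival rate $2$, and rewards uniform on $[0,2]$. For $q,c\in[0,2]$,
$$J(q)=\tfrac32-q+\tfrac12(q-1)^2,\qquad V(c)=2c-\tfrac12c^2.$$
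Fix $t\in(0,1)$, and put $b=t\pi/B$ and $f(W)=1+b\tan(b(W-B/2))$. For large $B$, uniformly on $[0,B+1]$,
$$f=1+O(B^{-1})>0,\qquad f'=b^2+(f-1)^2,\qquad f''=O(B^{-3}).$$
So $\kappa(W)=\int_W^{W+1}f$ equals $f+f'/2+O(B^{-3})$, and
$$J(\kappa(W))+f(W)=\tfrac32-\tfrac12b^2+O(B^{-3}).$$

Given an online policy, let $W$ be the workload of its accepted requests under non-idling service. The deadline forces $W\le B$. Split rewards as in Lemma 2. The expected surplus is at most $\mathbb E\int_0^TJ(\kappa(W))$, and the payments total at most $\int_0^Bf+\int_0^Tf(W)$. The long-run reward is therefore at most $V(1)-t^2\pi^2/(2B^2)+O(B^{-3})$. Since $V''(1)=-1$ and $t<1$ is arbitrary, (c) follows. ∎

## Appendix B: Proof of Lemma 3

**Existence of the limit.** Give each BS the mark
$$M_x=\xi\int_{\mathbb R^2}\mathbb E\big[(1+w_x)\mathbf 1\{\gamma_x\ge\delta/2\}\,\big|\,\Phi\big]\,dy,$$
where $y$ is the location of the request. Stationarity and the Campbell–Mecke formula give
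$$\mathbb E\sum_{x\in Q_n}M_x\le\xi N(1+m)n^2.$$
In particular, the BSs in $Q_n$ almost surely form a finite system. In the same way, the mean arrival rate of requests eligible for them is at most $\xi Nn^2$.

By (1), the fluid value is nondecreasing and subadditive in the set of BSs. Covering $Q_n$ by translates of $Q_k$ gives $\mathbb EV_n\le\lceil n/k\rceil^2\mathbb EV_k$. So $n^{-2}\mathbb EV_n(c)$ converges to some $\tilde v(c)$.

The difference $V_n-V_n^\circ$ is nonnegative and at most the reward rate offered to BSs in $Q_n$ by requests outside $Q_n$. The mean of the latter is $\int_{Q_n}\int_{Q_n^c}\eta(y-x)\,dy\,dx$ for an integrable function $\eta$, and is therefore $o(n^2)$. Thus $n^{-2}\mathbb EV_n^\circ(c)\to\tilde v(c)$ too. Applying Theorem 1(a) on tiles with uniform $\theta$, and letting $n,K\to\infty$, shows that $R_\infty(\xi)\ge\tilde v(1)$.

**An accounting inequality.** Fix any policy with mean latency at most $\beta$, and a large $n$. Let $X=\Phi\cap Q_n$, and let $p=p(1)$ be a minimizer for $V_n(1)$. For eligible $x\in X$, write
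$$\omega_x=w_x-p_xs_x,\qquad\omega^*=\max\{0,\max_x\omega_x\}.$$

Let $W_x(t)$ be the unfinished work of the requests that have arrived by $t$ and are eventually delivered by $x$. Each holds at most $S$ units of work, and $x$ works at speed at most one. Hence $\int_0^TW_x\,dt+W_x(T)^2/2$ is at most $S$ times the total latency of those arriving by $T$. With $C_1=2S\xi N$, it follows for large $T$ that
$$\mathbb E\sum_x\int_0^TW_x\,dt\le C_1\beta n^2T,\qquad\mathbb E\sum_xW_x(T)=O(\sqrt T).\tag{10}$$
The second bound uses the Cauchy–Schwarz inequality.

For a request arriving in $[0,T]$ and delivered by $x\in X$, let $\varphi$ be the fraction transmitted by time $T$. Put $\varphi=0$ for all other requests. Let $I_x$ be the time in $[0,T]$ that $x$ does not spend on requests it delivers. Define
$$\Delta=\sum_{\text{requests}}(\omega^*-\varphi\omega_x)+\sum_xp_xI_x.$$
Every term is nonnegative, because $\omega^*-\varphi\omega_x\ge\varphi(\omega^*-\omega_x)$. Expanding the definition gives
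$$\sum\varphi w_x=\sum\omega^*+T|p|-\Delta.$$
Given $\Phi$, the first two terms on the right have total mean $TV_n(1)$.

For any $q>0$, the remaining reward satisfies
$$\sum(1-\varphi)w_x\le\sum(w_x-qs_x)^++q\sum_xW_x(T),$$
where the request sums run over requests delivered by $X$. Its mean is at most $T\,\mathbb EJ(q\mathbf 1)+O(q\sqrt T)$. Since $\mathbb EJ(q\mathbf1)\to0$ as $q\to\infty$, this mean is $o(T)$. Therefore
$$G(n,T)\le T\,\mathbb EV_n(1)-\mathbb E\Delta+o(T).\tag{11}$$

In particular, $R_\infty(\xi)=\tilde v(1)$. As $J$ is proportional to $\xi$, formula (1) now gives $\tilde v(c)=cR_\infty(\xi/c)$. It also shows that $V_n(1)$ is an infimum of nondecreasing affine functions of $\xi$. So $R_\infty$ is concave and nondecreasing. ∎

## Appendix C: Proof of Theorem 3

Keep the notation of Appendix B, and put $\omega_{-x}=\max\{0,\max_{z\ne x}\omega_z\}$. Integrals concerning $x$ run over requests for which it is eligible. The one-sided derivatives of $\Psi_1$ at its minimizer give
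$$\int s_x\mathbf 1\{\omega_x>\omega_{-x}\}\,d\mu\le1,\qquad\int s_x\mathbf 1\{\omega_x\ge\omega_{-x}\}\,d\mu\ge1\ \text{ if }p_x>0.\tag{12}$$
On the second event $p_xs_x\le w_x$, so $p_x\le M_x$.

**Step 1: many BSs have a positive price.** If $v(2)=v(1)$, then the concave nondecreasing function $v$ is constant on $[1,\infty)$, and $R_\infty$ is linear on $[0,\xi]$. So $\xi>\xi_c$ implies $v(2)>v(1)$.

Call $x\in X$ *busy* if $M_x\le M$ and $p_x\ge1/M$. Then
$$\mathbb E[V_n(2)-V_n(1)]\le\mathbb E|p|\le M\,\mathbb E\#\{\text{busy BSs}\}+\frac{\lambda n^2}M+\mathbb E\sum_{x\in X}M_x\mathbf 1\{M_x>M\}.$$
The last term is $n^2$ times a quantity that does not depend on $n$ and tends to zero as $M\to\infty$. Hence there are $M,\chi>0$ such that the mean number of busy BSs is at least $\chi n^2$ for all large $n$.

**Step 2: few requests are marginal.** Fix a busy $x$, so that $1/M\le p_x\le M$. Condition on the location of a request and on all its gains except $h_x$. Then $\gamma_x$ is exponential with some rate $\nu$.

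Choose $\Gamma>\Gamma_0$ such that $w_x-Ms_x>0$ whenever $\gamma_x>\Gamma$. In that range, $\omega_x>0=\omega_{-x}$. Raising $h_x$ lowers every other SINR, so $\omega_{-x}$ is nonincreasing in $\gamma_x$. On $[\delta,\Gamma]$, the difference $\omega_x-\omega_{-x}$ therefore increases with slope at least
$$b=\frac1M\min_{\delta\le\gamma\le\Gamma}\Big|\frac{d}{d\gamma}\frac L{\log_2(1+\gamma)}\Big|>0.$$

The event $0\le\omega_{-x}-\omega_x\le\varepsilon$ thus confines $\gamma_x$ to an interval of length $\varepsilon/b$ in $[\delta,\infty)$. Its probability is at most
$$\frac\varepsilon b\,\nu e^{-\nu\delta}\le\frac{2\varepsilon}{b\delta}e^{-\nu\delta/2}=\frac{2\varepsilon}{b\delta}\,\mathbb P(\gamma_x\ge\delta/2).$$
So its $\mu$-measure is at most $2M\varepsilon/(b\delta)$.

Call a request *suitable* for $x$ if $x$ is eligible and $\omega^*-\omega_x\le\varepsilon$. By (12), suitable requests bring work at a rate in $[1,1+C\varepsilon]$, where $C=2SM/(b\delta)$.

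**Step 3: suitable work fluctuates.** Let $Y_t$ be the suitable work arriving in $(t,t+\tau]$, where $\tau\ge MS^2$. Given $\Phi$, it is compound Poisson. Suitable requests arrive at rate at most $M$, so Cauchy–Schwarz gives $\sigma_Y^2:=\operatorname{Var}Y_t\ge\tau/M$.

The fourth central moment is at most $3\sigma_Y^4+S^2\sigma_Y^2\le4\sigma_Y^4$. Hölder's inequality then gives $\mathbb E|Y_t-\mathbb EY_t|\ge\sigma_Y/2$, and half of this comes from the negative part. With $\varepsilon=1/(8C\sqrt{M\tau})$,
$$\mathbb E[(\tau-Y_t)^+\mid\Phi]\ge\tfrac14\sqrt{\tau/M}-C\varepsilon\tau=\tfrac18\sqrt{\tau/M}.\tag{13}$$

**Step 4: the resulting loss.** On every sample path, the time in $(t,t+\tau]$ that $x$ does not spend delivering suitable requests is at least $(\tau-Y_t)^+-W_x(t)$. Each unit of such time contributes at least $\min\{p_x,\varepsilon/S\}$ to $\Delta$. For large $\tau$, this minimum is $\varepsilon/S$.

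Integrate over $t\in[0,T-\tau]$, noting that each instant is counted with weight at most $\tau$, and sum over busy BSs. By (10) and (13),
$$\liminf_{T\to\infty}\frac{\mathbb E\Delta}{n^2T}\ge\frac\varepsilon{S\tau}\Big(\frac\chi8\sqrt{\tau/M}-C_1\beta\Big).$$
Choose $\tau=M(16C_1\beta/\chi)^2$. The right side becomes $\varepsilon C_1\beta/(S\tau)=a_1/\beta^2$, with $a_1>0$ independent of $n$, $\beta$ and the policy. Inequality (11) and Lemma 3 finish the proof. ∎

## Appendix D: Proofs of Theorems 4 and 5

**Overloaded BSs.** For $\Gamma\ge\Gamma_0$, put
$$\Lambda_x(\Gamma)=\int s_x\mathbf 1\{\Gamma<\gamma_x\le2\Gamma\}\,d\mu.$$
We first show that BSs with $\Lambda_x(\Gamma)>2$ have positive intensity.

By Slivnyak's theorem, place a BS at the origin. Condition on the event, of positive probability, that no other BS lies within distance $\varrho$. Consider requests with $\frac12\varrho^{1-2/\alpha}\le|y|\le\varrho^{1-2/\alpha}$. For large $\varrho$, their interference has mean $\Theta(\varrho^{2-\alpha})$ and variance $O(\varrho^{2-2\alpha})$, uniformly in $y$. Also $|y|^{-\alpha}=\Theta(\varrho^{2-\alpha})$.

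By Chebyshev's inequality, $\gamma_0/h_0$ lies in a fixed compact subinterval of $(0,\infty)$ with probability at least $1/2$. This ratio is independent of $h_0$, so $\mathbb P(\Gamma<\gamma_0\le2\Gamma)$ is bounded below. The conditional mean of $\Lambda_0(\Gamma)$ is thus at least a constant times $\xi\varrho^{2-4/\alpha}$, which exceeds $2$ for large $\varrho$. The claim follows.

Let $\iota(\gamma)$ be the ratio $w_x/s_x$ at SINR $\gamma$. It is positive and strictly increasing. Then
$$\Lambda_x(\Gamma)>2\quad\Longrightarrow\quad p_x(c)\ge\iota(\Gamma)\ \text{ for }0<c\le2.\tag{14}$$
Indeed, at a lower price every request counted in $\Lambda_x(\Gamma)$ would have $\omega_x>0=\omega_{-x}$. This contradicts the first inequality of (12), which holds at capacity $c$ with right side $c$.

**Theorem 4.** Since $V_n(2)-V_n(1)\ge|p(2)|$, implication (14) gives $v(2)>v(1)$. That is, $2R_\infty(\xi/2)>R_\infty(\xi)$ for every $\xi>0$. Hence $\xi_c=0$. ∎

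**Theorem 5, static policies.** Step 1 of Appendix C now applies at every load. Given $\Phi$, a busy BS $x$ has Poisson input with some work rate $\rho_x$. Finite mean latency forces $\rho_x<1$ almost surely, and $\mathbb E[I_x\mid\Phi]\ge(1-\rho_x)T$.

The workload is at least that of a non-idling $M/G/1$ queue. By the Pollaczek–Khinchine formula and Cauchy–Schwarz, its lower time average satisfies
$$\overline W_x\ge\frac{\rho_x^2}{2M(1-\rho_x)}.$$
For $0<t\le1/2$, it follows that $1-\rho_x\ge t-2Mt^2\overline W_x$. This is immediate if $\rho_x\le1/2$, and follows from the arithmetic–geometric mean inequality otherwise.

Summing over busy BSs, and using (10) with Fatou's lemma,
$$\frac{\mathbb E\Delta}{n^2T}\ge\frac{t\chi}M-2t^2C_1\beta.$$
Take $t=\chi/(4MC_1\beta)$ and apply (11). This gives the loss $a_2/\beta$.

**Theorem 5, greedy policies.** Consider a BS with $\Lambda_x(3\Gamma_0)>2$. Call a request *poor* if $x$ is its maximal-RSRP BS and $\Gamma_0<\gamma_x\le2\Gamma_0$. By (14), a poor request has
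$$\omega^*-\omega_x\ge\frac{L\,(\iota(3\Gamma_0)-\iota(2\Gamma_0))}{\log_2(1+2\Gamma_0)}>0.$$
Poor requests arrive at a positive rate, because the cell of $x$ contains a neighborhood of $x$ and the gain $h_x$ has full support. So, for some $M'$, a positive intensity of these BSs have $M_x\le M'$ and poor arrival rate at least $1/M'$.

Let $\beta\ge S+d$, and split time into intervals of length $2(S+d)$. For such a BS, consider the event that the only eligible request in an interval is poor and arrives in its second half. It has probability at least $(S+d)e^{-2M'(S+d)}/M'$.

The workload at the start of the interval is at most $\beta$. On this event the request therefore finds $W_x\le\beta-S-d$ and is accepted. If it arrives before $T-\beta$, it has $\varphi=1$. Hence $\liminf_T\mathbb E\Delta/(n^2T)\ge a_3$ for some $a_3>0$ independent of $n$ and $\beta$, and (11) completes the proof. ∎

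## References

[1] B. Yin, M. Peng, S. Yan, and C. Hu, "Tradeoff between ergodic rate and delivery latency in fog radio access networks," *IEEE Trans. Wireless Commun.*, 2020.

[2] B. Błaszczyszyn, M. Jovanovic, and M. K. Karray, "How user throughput depends on the traffic demand in large cellular networks," arXiv:1307.8409.

[3] H. Kim, G. de Veciana, X. Yang, and M. Venkatachalam, "Distributed α-optimal user association and cell load balancing in wireless networks," *IEEE/ACM Trans. Netw.*, 2012.

[4] L. Yang and Z. Liu, "Spatial prefix caching for wireless edge LLM inference: A stochastic-geometry and queueing framework," arXiv:2608.01126.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, 2002.

[6] M. J. Neely, "Optimal energy and delay tradeoffs for multiuser wireless downlinks," *IEEE Trans. Inf. Theory*, 2007.

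[7] J. Kim and R. S. Randhawa, "The value of dynamic pricing in large queueing systems," *Oper. Res.*, 2018.

[8] S. M. Varma, P. Bumpensanti, S. T. Maguluri, and H. Wang, "Dynamic pricing and matching for two-sided queues," arXiv:1911.02213.

[9] J. Zhang, "Online resource allocation with continuous random consumption: Regret under degeneracy," arXiv:2607.02196.

[10] S. Alaei, M. Hajiaghayi, and V. Liaghat, "Online prophet-inequality matching with applications to ad allocation," in *Proc. ACM EC*, 2012.

[11] X. Wang, V.-A. Truong, and D. Bank, "Online advance admission scheduling for services with customer preferences," arXiv:1805.10412.

[12] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

[13] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[14] R. J. Aumann and L. S. Shapley, *Values of Non-Atomic Games*. Princeton Univ. Press, 1974.

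[15] B. Ata, J. M. Harrison, and L. A. Shepp, "Drift rate control of a Brownian processing system," *Ann. Appl. Probab.*, 2005.
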